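\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\T}{\mathcal{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\bs}{\smallsetminus}
\newcommand{\defn}[1]{\textbf{#1}}
\newcommand{\Mira}{Mira \textsl{et al.}}
\newcommand{\Din}{D_{\mathrm{in}}}
\newcommand{\Dout}{D_{\mathrm{out}}}
\newcommand{\Dcopy}{D_{\mathrm{copy}}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Vhi}{\overline{V}}
\DeclareMathOperator{\acc}{acc}
\DeclareMathOperator{\rej}{rej}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}
\title[Antibiotics Time Machine and sign epistasis]{Antibiotics Time Machine is undecidable with sign epistasis and converges without it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tran and Yang proved that the antibiotics time machine is NP-hard for arbitrary transition matrices. They asked which biologically relevant cases are tractable, and when the optimal value converges as the treatment grows longer. For the fitness landscape models of \Mira, we show that the dividing line is sign epistasis. Without it, the value always converges exponentially fast, and on a fixed number of loci there is a polynomial time approximation scheme. With it, convergence is undecidable and the long-term value cannot be approximated. This holds already for eight single-peaked landscapes with no reciprocal sign epistasis.
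\end{abstract}
\maketitle

\section{Problem statement and results}
A mutation that protects a bacterium from one antibiotic can expose it to another. \Mira~\cite{Mira} proposed to exploit this by finding a sequence of drugs that steers a bacterial population back to its unmutated genotype. Tran and Yang~\cite{TY} showed that this \emph{time machine} problem is NP-hard if a drug may act by any stochastic matrix. They closed with two questions. The first asks for tractable classes of drugs, in particular biologically relevant ones. The second, due to Kileel, asks when the optimal value converges as the treatment grows longer, how fast it does so, and whether long treatments can be designed approximately in polynomial time. We study both questions for the matrices that occur in the biological model.

The model is as follows. There are $L$ loci, each with two alleles. A \defn{genotype} is a binary string of length $L$, or equivalently a set of loci, so there are $d=2^L$ genotypes. One of them is the \defn{wild type}~$s$. A drug is a \defn{fitness landscape} $f\colon\{0,1\}^L\to\mathbb{Q}$, and we assume that adjacent genotypes have different fitness. A mutation from $x$ to an adjacent genotype $y$ is \defn{beneficial} if $f(y)>f(x)$. A \defn{peak} is a genotype with no beneficial mutation.

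One dose of a drug fixes its peaks, and moves every other genotype along a random beneficial mutation. In the \defn{equal probability model} (EPM) the mutation is chosen uniformly. In the \defn{correlated probability model} (CPM) its probability is proportional to the gain $f(y)-f(x)$. Both models are from~\cite{Mira}. Let $\T$ be the set of transition matrices of finitely many drugs, and write $\mathbf{x}$ for the characteristic row vector of~$x$. The value of the best \defn{plan} of length $N$ is
\[
V_N(x)=\max_{T_1,\dotsc,T_N\in\T}\mathbf{x}\,T_1T_2\dotsm T_N\,\mathbf{s}^\top .
\]
Kileel's question concerns $V_N(s)$.

Landscapes are usually classified by how their loci interact \cite{WWC,PTKT}. A landscape has \defn{sign epistasis} if some change of allele is beneficial in one genetic background and harmful in another. It has \defn{reciprocal sign epistasis} if, in some background, there are two loci each of which reverses the sign of the effect of the other. A landscape without reciprocal sign epistasis has a single peak, and so does its restriction to any subcube~\cite{PTKT}. Our main theorem says that even such landscapes put the time machine beyond the reach of any algorithm.

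\begin{thm}\label{thm:main}
Let $\gamma=2^{-26}$. In each of the two models, no algorithm, given eight drugs without reciprocal sign epistasis, can distinguish between the following cases.
\begin{enumerate}
\item[(i)] $V_N(x)\to1$ as $N\to\infty$, for every genotype $x$.
\item[(ii)] $V_N(s)=1$ for even $N$ and $V_N(s)\le1-\gamma$ for odd $N$. Moreover, $\sup_NV_N(x)\le1-\gamma$ for all but two genotypes $x$.
\end{enumerate}
In the CPM this holds for a fixed number of loci.
\end{thm}

Thus it is undecidable whether Kileel's limit exists. When it exists, no computable function of the input size bounds the time needed to come and stay within $\gamma/2$ of it. Nor can one approximate, to within $\gamma/3$, the best probability of reversing a given resistant genotype. (In the EPM a fixed number of loci allows only finitely many instances.)

If there is no sign epistasis, each of these conclusions is reversed. The effect of a mutation may still depend on the background in size, as long as it keeps its sign.

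\begin{thm}\label{thm:conv}
In either model, suppose that no drug has sign epistasis. Let $p$ be the least positive transition probability and let $R=2^d$. Then $V=\lim_{N\to\infty}V_N(x)$ exists, does not depend on $x$, and satisfies
\[
|V_N(x)-V|\le(1-p^R)^{\lfloor (N-2L)/R\rfloor}\qquad(N\ge2L).
\]
For fixed $L$, a plan of length $N$ with value at least $V_N(x)-\e$ can be found in time polynomial in $1/\e$, $1/p$ and the size of the input, with $N$ written in binary. The plan repeats one drug until its last $O(Rp^{-R}\log(2/\e))$ doses.
\end{thm}

The restriction to fixed $L$ is necessary for the algorithm. The next result also carries the theorem of Tran and Yang over to the biological model.

\begin{thm}\label{thm:np}
In the CPM, it is NP-hard to approximate $V_N(s)$ to within $1/(4d)$, even if no drug has sign epistasis, the landscapes are listed in full, and $N$ and $1/p$ are polynomially bounded.
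\end{thm}

The drugs for Theorem~\ref{thm:main} are constructed in Section~\ref{sec:construction} and analyzed in Section~\ref{sec:main}. Theorems~\ref{thm:conv} and~\ref{thm:np} are proved in Sections~\ref{sec:conv} and~\ref{sec:np}.

\subsection{Related literature}
Work on the time machine since~\cite{TY} has mostly sought practical methods for short plans, notably by integer programming \cite{Kocuk,TK}. A related model of evolutionary steering appears in~\cite{Nichol}. Kaznatcheev~\cite{Kaz} used the same hierarchy of epistasis to classify the difficulty of climbing to a peak of one landscape. We know of no earlier undecidability or convergence theorem for switching among landscapes.

With arbitrary matrices, a time machine is a probabilistic automaton, or blind Markov decision process, and its long-term value is known to be inapproximable \cite{CL,MHC,GO}. Those constructions, like that of~\cite{TY}, keep track of outcomes and of illegal moves in absorbing states. This device is not available for Theorem~\ref{thm:main}. Without reciprocal sign epistasis, every genotype other than the peak has a beneficial mutation towards the peak, so a common absorbing state would drain the whole population exponentially fast. We instead store outcomes in genotypes that oscillate as the drugs alternate, and we let the simulated automaton leak at every step. Two ideas in the proof are borrowed. Repeating a contest between two rare events goes back to Freivalds~\cite{Fre} and is used in \cite{CL,GO}. Our landscapes are instances of the product construction for unique sink orientations of Schurr and Szab\'o~\cite{SS}.

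On the positive side, Chatterjee, Lurie, Saona and Ziliotto~\cite{CLSZ} approximate the long-run average value when all long products of the matrices have nearly equal rows; see also~\cite{CLSZ2}. This hypothesis fails in Theorem~\ref{thm:conv}. For example, alternating two drugs with peaks $0^L$ and $1^L$ can keep different Hamming weights apart forever. Our key step, Lemma~\ref{lem:touch}, shows that a periodic plan can keep a population away from the peaks only by balancing two peaks against each other. The rest is a version of Doeblin's minorization argument.

\subsection{Open problems}
The constants in our theorems are far from practical, and three questions stand out.
\begin{enumerate}
\item Does Theorem~\ref{thm:main} hold for two drugs? Does it hold in the CPM for the four loci studied in~\cite{Mira}, with any number of drugs?
\item Can $R$ in Theorem~\ref{thm:conv} be replaced by a polynomial in $L$?
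\item Without sign epistasis, can one decide whether $V$ equals a given rational number?
\end{enumerate}

\section{Reduction construction}\label{sec:construction}
Consider an automaton with rational stochastic matrices $M_1,M_2$, a rational initial distribution $\pi_0$, and a set of accepting states. For a word $w$, let $M_w$ be the corresponding product, and let $P(w)$ be the mass of $\pi_0M_w$ on the accepting states. Given a rational $\lambda\in(0,1)$, it is undecidable whether $P(w)>\lambda$ for some~$w$. This remains so
\begin{enumerate}
\item[(a)] when the number of states is a suitable constant \cite{BC,Rote}, and
\item[(b)] when $\lambda=\frac12$ and all entries of $\pi_0,M_1,M_2$ lie in $\{0,\frac12,1\}$ \cite{CL,Rote}.
\end{enumerate}
We use (a) for the CPM and (b) for the EPM. Call the instance \defn{positive} if such a word exists, and \defn{negative} otherwise.

First we enlarge the automaton. Add three states $g,g',\bot$, fixed by $M_1$ and $M_2$, and call $g$ rejecting. Put $\rho=\lambda\mathbf{g}+(1-\lambda)\mathbf{g}'$ and $\pi=(\pi_0+\rho)/2$. Add a matrix $M_3$ that sends the accepting states to $\pi_0$, sends $g$ to $\rho$, and sends all other states to~$\bot$. Let $\acc(w)$ and $\rej(w)$ be the masses of $\pi M_w$ on the accepting and rejecting states. If $w=w_13w_23\dotsm3w_k$ with $w_i\in\{1,2\}^*$, then
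\[
\acc(w)=\tfrac12P(w_1)\dotsm P(w_k),\qquad \rej(w)=\tfrac12\lambda^k .
\]
So $\acc(w)/\rej(w)$ is unbounded for a positive instance, and at most $1$ for a negative one.

For the EPM we make one more change. In case (b), each distribution $\mu$ among $\pi$ and the rows of $M_1,M_2,M_3$ is uniform on a list $j_1,\dotsc,j_4$ of states, possibly with repetitions. Replace each state $j$ by four copies $(j,1),\dotsc,(j,4)$, and replace $\mu$ by the uniform distribution on $(j_1,1),\dotsc,(j_4,4)$. This preserves $\acc$ and $\rej$, and makes each of these distributions uniform on exactly four states. In either model, let $Q$ be the final set of states.

Next we describe a way to build landscapes. A \defn{table} consists of a partition of the loci into blocks $B_1,\dotsc,B_m$, together with genotypes $\tau_1,\dotsc,\tau_m$ called \defn{targets}, and \defn{costs} $w_{k\ell}\in(0,1]$ for $k<m$ and all loci $\ell$. Put $z=\tau_m$. We require that $\tau_k$ agree with $z$ on $B_1\cup\dotsb\cup B_k$, and that $w_{k\ell}=1$ for $\ell\in B_k$. The \defn{row} of a genotype $x$ is the least $k<m$ for which $x\sd z$ meets $B_k$, or $m$ if there is none. For $x$ in row $k$, put $\tau(x)=\tau_k$ and
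\[
f(x)=\begin{cases}
-\Lambda_k\sum_{\ell\in x\sd\tau_k}w_{k\ell} & k<m\\
|z|-|x\sd z| & k=m,
\end{cases}
\qquad\text{where }\Lambda_k=(2L)^{m-k}.
\]

\begin{lem}\label{lem:table}
The mutations of $x$ at the loci in $x\sd\tau(x)$ increase $f$, and all others decrease it. The landscape has no reciprocal sign epistasis, and its peak is $z$.
\end{lem}
\begin{proof}
Let $x$ and $y$ differ only at $\ell$. If they lie in the same row, the fitter one agrees with their common target at $\ell$. Otherwise, say $x$ lies in row $k$ and $y$ in a later row. Then
\begin{equation}\label{eq:rows}
f(x)\le-\Lambda_k,\qquad f(y)\ge-\Lambda_k/2,
\end{equation}
and $\ell$ is the only element of $(x\sd z)\cap B_k$. So $y$ is fitter, and $y$, $\tau(x)$ and $\tau(y)$ all agree with $z$ at~$\ell$. This proves the first claim, and shows that $z$ is a peak.

The favored allele at $\ell\in B_j$ is that of $\tau_k$ in a row $k<j$, and that of $z$ in all other rows. It therefore depends only on the loci in $B_1\cup\dotsb\cup B_{j-1}$. Hence two loci cannot each affect the favored allele of the other.
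\end{proof}

Our loci are two copies $Q_0,Q_1$ of $Q$ and seven further loci $\iota,o,c,a,a',r,r'$. Thus $L=2|Q|+7$, which is constant in case (a). Put
\[
I=Q_0\cup Q_1\cup\{\iota,o\},\qquad s=\{a,c\},\qquad s'=\{a,a',c\}.
\]
The wild type is $s$; renaming two alleles turns it into $0^L$.

We specify a table by listing its rows, with the convention that the first applicable line is used. Each line tests one block, and the untested loci form the last block. Costs equal $1$ unless stated otherwise. The \defn{reset drug} $Z$ has a single row, with target $\varnothing$. The \defn{up drug} $U$ is given by
\[
\tau(x)=\begin{cases}
\varnothing & x\text{ meets }Q_0\cup Q_1\\
\{r\} & r'\in x\\
\{c,\iota\} & c\notin x\\
\{a,a',c\} & a'\notin x\\
\{a',c\} & \text{otherwise.}
\end{cases}
\]
A \defn{down drug} is determined by a source $S\subseteq I$, a destination $S'$ disjoint from $S$, and a stochastic matrix $M$ with rows indexed by $S$ and columns by $S'$. It is given by
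\[
\tau(x)=\begin{cases}
\{j\in S':M_{ij}>0\} & i\in x\quad\text{(one row for each $i\in S$, in any order)}\\
\varnothing & x\text{ meets }I\bs S\\
\{a,c\} & a'\in x\\
\{c\} & a\in x\\
\varnothing & c\in x\\
\{r,r'\} & \text{otherwise.}
\end{cases}
\]
In the row of $i\in S$, a locus $j$ with $M_{ij}>0$ has cost $M_{ij}$. We use six down drugs:
\[
\begin{array}{c|c|c|l}
\text{drug} & S & S' & M\\ \hline
\Din & \{\iota\} & Q_0 & \pi\\
D_1,D_2,D_3 & Q_0 & Q_1 & M_1,M_2,M_3\\
\Dcopy & Q_1 & Q_0 & \text{the identity}\\
\Dout & Q_0 & \{a,r,o\} & \text{accepting}\mapsto a,\ \text{rejecting}\mapsto r,\ \text{others}\mapsto o.
\end{array}
\]
Each list meets the requirements on a table. Let $\T$ consist of $Z$, $U$ and the six down drugs.

\section{Proof of Main Theorem}\label{sec:main}
We show that positive instances give case (i) of Theorem~\ref{thm:main} and negative instances give case (ii). The \defn{weight} of a genotype is its probability, and a plan \defn{succeeds} if it ends at~$s$. Call a plan \defn{regular} if it alternates between $U$ and down drugs, and is empty or ends with a down drug.

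By Lemma~\ref{lem:table}, the following lists give all moves out of the genotypes shown. Here $D$ is any down drug, with data $S,S',M$.
\[
\begin{array}{l@{\qquad\qquad}l}
\text{Under }U & \text{Under }D\\ \hline
s\to s' & s'\to s\\
\{r,r'\}\to\{r\} & \{r\}\to\{r,r'\}\\
\varnothing\to\{c\}\text{ or }\{\iota\} & \{c\}\to\varnothing\\
\{i,j\}\to\{i\}\text{ or }\{j\} & \{a\}\to\varnothing\text{ or }s\\
\quad\text{if }\{i,j\}\text{ meets }Q_0\cup Q_1 & \{i\}\to\varnothing,\ \text{ for }i\in I\bs S\\
 & \{i\}\to\varnothing\text{ or }\{i,j\}\text{ with }M_{ij}>0,\ \text{ for }i\in S
\end{array}
\]
A regular plan of even length, started at $\varnothing$, uses only these moves. It has two traps: the \defn{accepting cycle} $s\leftrightarrow s'$ and the \defn{rejecting cycle} $\{r,r'\}\leftrightarrow\{r\}$. In particular, $V_N(s)=1$ for all even~$N$.

\begin{lem}\label{lem:step}
For each down drug $D$ there are $\kappa,\kappa'>0$ such that, for all $i\in S$ and $j\in S'$, the plan $DU$ follows the path $\{i\}\to\{i,j\}\to\{i\}$ with probability $\kappa M_{ij}$, and the path $\{i\}\to\{i,j\}\to\{j\}$ with probability $\kappa'M_{ij}$.
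\end{lem}
\begin{proof}
The first step has probability $\theta M_{ij}$, where $\theta$ depends only on $D$. In the EPM this is because the rows of $M$ are uniform on sets of equal size. In the CPM, if $\{i\}$ lies in row $k$, then $f(\{i\})=-2\Lambda_k$, $f(\varnothing)=0$, and adding $j$ gains $\Lambda_kM_{ij}$. Hence $\theta=1/3$.

The probabilities of the second step do not depend on $i\in S$ or $j\in S'$. Indeed, under $U$ all these pairs have fitness $-2\Lambda_1$, and the fitness of a singleton is constant on each of $\{\iota\}$, $Q_0\cup Q_1$ and $\{a,r,o\}$.
\end{proof}

Start a regular plan of even length at $\varnothing$. After each dose of $U$, the weights of the singletons in $Q_0$ form a vector indexed by $Q$, and so do those in $Q_1$. If the singletons of $S$ carry the vector $\mu$, then the next two doses $DU$ deliver $\kappa'\mu M$ to the singletons of~$S'$. If $Q_0$ or $Q_1$ is the source, its new vector is $\kappa\mu$. If it is the destination, its new vector is $\kappa'\mu M$. Otherwise its new vector is zero.

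\begin{lem}\label{lem:positive}
For a positive instance, $V_N(x)\to1$ for every $x$.
\end{lem}
\begin{proof}
For a word $w=\sigma_1\dotsm\sigma_n$, apply the plan
\[
U\Din U\,(D_{\sigma_1}U\Dcopy U)\dotsm(D_{\sigma_n}U\Dcopy U)\,\Dout U\Dcopy
\]
to $\varnothing$. Just before $\Dout$, the vector on $Q_0$ is a positive multiple of $\pi M_w$. Just before the last dose, the vector on $Q_1$ is zero. So for some $\eta>0$, the plan ends with weight $\eta\beta\acc(w)$ at $s$, weight $\eta\rej(w)$ at $\{r,r'\}$, and the rest at $\varnothing$. Here $\beta>0$ is the probability that $\Dcopy$ moves $\{a\}$ to $s$, which does not depend on~$w$.

This plan fixes $s$ and $\{r,r'\}$. When it is repeated, the weight at $s$ therefore tends to $\beta\acc(w)/(\beta\acc(w)+\rej(w))$, which can be made arbitrarily close to~$1$. Finally, any $L$ or more doses of $Z$ take every genotype to $\varnothing$. Prefixing them gives plans of every sufficiently large length, from every~$x$.
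\end{proof}

From now on the instance is negative. We must bound the success of all plans, including those that ignore the intended order of the drugs.

\begin{lem}\label{lem:half}
A regular plan of even length, started at $\varnothing$, succeeds with probability at most $1/2$.
\end{lem}
\begin{proof}
By induction, the vectors on $Q_0$ and $Q_1$ are always nonnegative multiples of vectors of the form $\pi M_w$. Since $\acc(w)\le\rej(w)$, each occurrence of $\Dout U$ delivers at most as much weight to $\{a\}$ as to $\{r\}$. The genotype $\{a\}$ receives weight in no other way, and the accepting cycle is entered only from $\{a\}$. Weight delivered to $\{r\}$ never leaves the rejecting cycle. So success is at most as likely as failure.
\end{proof}

\begin{lem}\label{lem:small}
Under any of the eight drugs, if $|x|\le4$, then each beneficial mutation of $x$ of cost $1$ has probability at least $2^{-5}$. This includes each beneficial deletion of an element of~$x$.
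\end{lem}
\begin{proof}
Costs other than $1$ occur only at loci of the target, which gives the last claim. In the EPM there are at most eight beneficial mutations. In the CPM, let $x$ lie in row $k$. If $k=m$, there are at most six, all with gain~$1$. If $k<m$, the total cost of $x\sd\tau_k$ is at most $7$, so the mutations within row $k$ gain at most $7\Lambda_k$ in total. At most one beneficial mutation leaves the row, and it gains at most $7\Lambda_k+2\le9\Lambda_k$. A beneficial mutation of cost $1$ gains at least $\Lambda_k/2$, by the definition of $f$ and~\eqref{eq:rows}.
\end{proof}

The \defn{key} of a regular plan of length $n$ is $s$ if $n$ is even, and $s'$ if $n$ is odd.

\begin{lem}\label{lem:key}
A regular plan, started anywhere but at its key, fails with probability at least $2^{-21}$.
\end{lem}
\begin{proof}
Let $x$ be the current genotype and $n$ the number of doses remaining. We first note that failure is certain if $|x|+n$ is odd. Indeed, $|s|$ is even, and the parity of $|x|+n$ changes only when $x$ is the peak of the next drug. Both peaks $\{a',c\}$ and $\{r,r'\}$ have even size. So a change from odd to even requires $n$ to be odd, and the next drug to be a down drug. The genotype is then $\{r,r'\}$, and is trapped in the rejecting cycle.

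If $|x|\ge5$, a successful path must pass through a genotype of size $4$, which is not a key. By the Markov property, we may thus assume that $|x|\le4$ and that $|x|+n$ is even.

As long as $n>0$ and $x\not\subseteq\tau(x)$, delete an element of $x\bs\tau(x)$. We claim that this can be done without landing on the key $y$ of the remaining plan. Only the case $x=y\cup\{\ell\}$ needs attention, and it suffices to show that $y\not\subseteq\tau(x)$, for then an element of $y$ can be deleted. Under $U$ we have $y=s'$, so $a'\in x$, and the only target containing $s'$ requires $a'\notin x$. Under a down drug we have $y=s$ and $x\neq s'$, so $a'\notin x$, and the only target containing $s$ requires $a'\in x$. This proves the claim.

At most four deletions are made, so by Lemma~\ref{lem:small} they all occur with probability at least $2^{-20}$. When they stop, $x$ is not the key and $|x|+n$ is even. There are three cases.
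\begin{enumerate}
\item If $n=0$, the plan has failed.
\item If $n$ is odd, then $|x|$ is odd and $x\subseteq\tau(x)$ for a down drug. So $x$ is $\{r\}$ or $\{r'\}$, and the next dose puts it in the rejecting cycle.
\item If $n>0$ is even, then $|x|$ is even and $x\subseteq\tau(x)$ for $U$. As $x\ne s$, it is $\{a',c\}$ or $\varnothing$. The former is fixed by $U$, after which $|x|+n$ is odd. From the latter, the plan fails with probability at least $1/2$ by Lemma~\ref{lem:half}.\qedhere
\end{enumerate}
\end{proof}

Now consider a plan that is not regular. Let $y$ be the key of its longest regular suffix, and let $T$ be the drug just before that suffix. If $y=s$, then $T$ is $U$ or $Z$. If $y=s'$, then $T$ is a down drug or $Z$. In both cases, $y$ is not a target of~$T$.

We claim that $T$ moves any genotype $x$ to $y$ with probability at most $1-2^{-5}$. Suppose this probability is positive. Since $y$ is not the peak, $x$ is adjacent to $y$, and so $|x|\le4$. Since $\tau(x)\ne y$, there is a second beneficial mutation. It has cost $1$, unless $x$ lies in the row of some $i\in S$. In that case $x=y\cup\{i\}$, and we take the deletion of $c$ as the second mutation. The claim follows from Lemma~\ref{lem:small}.

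By Lemma~\ref{lem:key}, a plan that is not regular therefore fails with probability at least $2^{-5}\cdot2^{-21}=\gamma$, from every genotype. So the success probability exceeds $1-\gamma$ only for a regular plan started at its key. This requires either $x=s$ and $N$ even, or $x=s'$ and $N$ odd. Thus case (ii) holds, and Theorem~\ref{thm:main} is proved.\qed

\section{Proof of Convergence Theorem}\label{sec:conv}
Without sign epistasis, a drug favors one allele at each locus, and these alleles form its peak $z$. The beneficial mutations are exactly those that reduce the Hamming distance to~$z$. We use nothing else about the two models.

Given peaks $z_1,z_2,\dotsc$, a \defn{path} is a sequence $x_0,x_1,\dotsc$ in which $x_t$ is obtained from $x_{t-1}$ by flipping one locus where it differs from $z_t$; if there is none, then $x_t=x_{t-1}$. The path \defn{touches} if $x_t=z_t$ for some $t\ge1$.

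\begin{lem}\label{lem:touch}
Suppose that $(z_t)$ is periodic and that no path from $x_0$ touches. Then $(z_t)$ takes exactly two values, which occur equally often in a period.
\end{lem}
\begin{proof}
The hypothesis says that, along every path from $x_0$,
\begin{equation}\label{eq:two}
x_{t-1}\text{ differs from }z_t\text{ in at least two loci, for all }t.
\end{equation}
No value fills more than half of a period, since the distance to it would decrease without bound. So it suffices to show that there are at most two values. We use induction on $L$; for $L\le1$, condition~\eqref{eq:two} cannot hold.

If every locus of $z_t$ changes at every step, there are only two values. So we may assume that the periodic set $J=\{t\ge2:z_t(1)=z_{t-1}(1)\}$ is nonempty. Write $\hat x$ for the restriction of $x$ to the loci $2,\dotsc,L$. Choose the first step so that $x_1(1)=z_1(1)$. Call a path \emph{standard} if thereafter it flips locus $1$ exactly at the times outside~$J$. On such a path $x_t(1)=z_t(1)$ for all $t\ge1$.

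Every path from $\hat x_1$ for the sequence $(\hat z_t)_{t\in J}$ lifts to a standard path, and if the former touches then so does the latter. By induction, $(\hat z_t)_{t\in J}$ takes two values $u$ and $v$, equally often. Let $H$ be the set of loci where $u$ and $v$ differ. After finitely many standard steps, we can arrange that $\hat x$ agrees with $u$ and $v$ outside~$H$.

Let $\Phi$ be the distance from $\hat x$ to $u$. Call step $t$ a \emph{$u$-step} or a \emph{$v$-step} if it does not flip locus $1$ and $\hat z_t$ is $u$ or $v$, respectively. A $u$-step lowers $\Phi$ by one, and a $v$-step that flips a locus in $H$ raises it by one. Assuming that $(z_t)$ takes at least three values, we continue the path so that $\Phi$ is unbounded, which is absurd.

\emph{Case 1: $\hat z_t\in\{u,v\}$ for all $t$.} By~\eqref{eq:two}, we are never forced to flip locus $1$, and any other flip is in $H$. Following a path that never again flips locus $1$, we see that $u$ and $v$ occur equally often in a full period of $(\hat z_t)$. Two of the values of $(z_t)$ differ only at locus $1$; say both restrict to $u$. Flip locus $1$ at one fixed occurrence of each of them in every period, starting with the one that differs from the current genotype at locus $1$, and flip it at no other time. Then $\Phi$ grows by $2$ per period.

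\emph{Case 2: some $\hat z_t\notin\{u,v\}$.} As $J$ is nonempty, there are arbitrarily large $t$ with $\hat z_t\notin\{u,v\}$ and $\hat z_{t+1}\in\{u,v\}$. Fix one more than a period ahead, and note that $t\notin J$. Name $u$ and $v$ so that $\hat z_{t+1}=u$ if $t+1\in J$, and $\hat z_{t+1}=v$ if $t+1\notin J$. Choose a locus $\alpha$ where $\hat z_t$ differs from~$u$.

Let $P\ge2$ be the period. We flip locus $1$ as on a standard path, except for a detour at the times $t,t+1$, which is repeated every $2P$ steps. At time $t$ we flip $\alpha$ in place of locus~$1$. If $t+1\in J$, then locus $1$ still differs from $z_{t+1}$, and we flip it in place of a $u$-step. If $t+1\notin J$, then locus $1$ already agrees with $z_{t+1}$, and we make an extra $v$-step. Either way $x_{t+1}(1)=z_{t+1}(1)$, so the standard schedule can resume.

In every $u$-step we flip $\alpha$ if possible. In every $v$-step we flip a locus other than $\alpha$; there is one by~\eqref{eq:two}, since locus $1$ agrees with the peak at such steps. Then $\hat x$ always agrees with $u$ and $v$ outside $H\cup\{\alpha\}$, so every $v$-step flips a locus in $H$. Each detour is preceded by at least $P$ standard steps, and these include a $u$-step. Hence $\hat x$ agrees with $u$ at $\alpha$ when the detour begins, so flipping $\alpha$ is allowed and raises $\Phi$ by one. The second step of the detour omits a $u$-step or adds a $v$-step. Thus $\Phi$ grows by $2$ every $2P$ steps.
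\end{proof}

For peaks $u,v$ of drugs in $\T$ and $0\le k\le|u\sd v|$, define the \defn{slice}
\[
\Sigma(u,v,k)=\{x: x\sd u\subseteq u\sd v,\ |x\sd u|=k\}.
\]
It is exactly the support of the distribution obtained from $u$ by $k$ doses of a drug with peak~$v$. A single peak is a slice, with $k=0$.

\begin{lem}\label{lem:slice}
For every genotype $x$ and all $T_1,\dotsc,T_R\in\T$, there is a $t\le R$ such that the support of $\mathbf{x}T_1\dotsm T_t$ contains a slice.
\end{lem}
\begin{proof}
Let $X_t$ be this support. As $R=2^d$, we have $X_i=X_j$ for some $i<j\le R$. Start at a genotype of $X_i$ and repeat the plan $T_{i+1}\dotsm T_j$ forever. At each time, the set of reachable genotypes lies in one of $X_i,\dotsc,X_j$. If some path touches, we are done. Otherwise, by Lemma~\ref{lem:touch}, the plan has exactly two peaks $u,v$, used equally often.

Follow a path until it agrees with $u$ and $v$ outside $H=u\sd v$, and identify each later genotype $y$ with $y\sd u\subseteq H$. A dose with peak $v$ adds an arbitrary missing element of $H$, and a dose with peak $u$ removes an arbitrary element. As no path touches, the size of the set is a periodic function of time, independent of these choices.

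Consider a period that starts when the size takes its minimum value $k$, and let $Y$ be the set at that time. If we always remove the most recently added element still present, the period ends at $Y$. Alternatively, we can add any $\beta\in H\bs Y$ in the first step and follow the same rule, except that at the first return to size $k$ we remove any element of $Y\cup\{\beta\}$. So in one period we can keep $Y$, or make any one exchange. After $L$ periods, all of $\Sigma(u,v,k)$ is reachable.
\end{proof}

Let $\Vhi_n$ be the maximum of $V_n(x)$ over all genotypes, and $\Vlo_n$ the maximum over the peaks of the drugs. Conditioning on the first step shows that $\Vhi_n$ is nonincreasing. A population can wait at a peak, so $\Vlo_n$ is nondecreasing. Any peak is reached from anywhere by $L$ doses of its drug, so
\begin{equation}\label{eq:sandwich}
\Vlo_{N-L}\le V_N(x)\le\Vhi_N .
\end{equation}

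Put $\delta=p^R$, and consider a plan of length $n+R$ started at any $x$. Take $t$ as in Lemma~\ref{lem:slice}. Every positive entry of $\mathbf{x}T_1\dotsm T_t$ is at least $\delta$. Hence this distribution equals $\delta\nu+(1-\delta)\mu$, where $\mu$ is some distribution and $\nu$ is obtained from a peak by at most $L$ doses. Applying the rest of the plan to $\nu$ and $\mu$ separately gives
\[
\Vhi_{n+R}\le\delta\,\Vlo_{n+R+L}+(1-\delta)\Vhi_n .
\]
Therefore $\Vhi_{n+R}-\Vlo_{n+R+L}\le(1-\delta)(\Vhi_n-\Vlo_{n+L})$, and by induction
\[
\Vhi_{jR}-\Vlo_{jR+L}\le(1-\delta)^j .
\]
By~\eqref{eq:sandwich}, all the values $V_N(x)$ with $N\ge jR+2L$ lie in the interval $[\Vlo_{jR+L},\Vhi_{jR}]$. This gives the common limit and the rate of convergence.

For the algorithm, recall the usual grid method for plans of length $n$. At each time, extend the stored plans by every drug, and keep one plan for each cube of side $\e/(2dn)$ in $[0,1]^d$ that contains a resulting distribution. Stochastic matrices do not increase $\ell^1$ distance, so the total loss is at most $\e/2$. At most $(2dn/\e+1)^d$ plans are stored at each time.

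Take $j=\lceil\delta^{-1}\ln(2/\e)\rceil$ and $n=jR+L$. If $N<n+L$, apply the grid method to length $N$ directly. Otherwise, use it to find a peak and a plan of length $n$ from that peak with value at least $\Vlo_n-\e/2$. Precede this plan by $N-n$ doses of a drug with that peak. The result has value at least $\Vhi_{jR}-\e\ge V_N(x)-\e$. For fixed $L$ the running time is polynomial, and Theorem~\ref{thm:conv} follows.\qed

\section{Proof of NP-hardness}\label{sec:np}
We reduce from set cover~\cite{Karp}: given $E_1,\dotsc,E_m\subseteq E$ and $1\le t\le m$, decide whether at most $t$ of the sets cover~$E$. After duplicating elements, we may identify $E$ with the family of $k$-subsets of a set $H$ of $2k$ loci, where $k\ge1$ is logarithmic in the input size. Add four loci $b,b',c,q$, so that $d=2^{2k+4}$ is polynomial. The wild type is $\{b\}$. Call a genotype \defn{lost} if it contains $q$. Every drug will favor $q$, so lost genotypes never return.

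A drug is specified by a peak $z\ni q$ and two sets $X,Y$ of genotypes that are not lost. Give $y$ the score $g(y)=2$ if $y$ is lost and $y\bs\{q\}\notin X$, the score $1$ if $y\in Y$, and the score $0$ otherwise. For an integer $B\ge2$, put
\[
f(y)=B^{\,3(L-|y\sd z|)+g(y)} .
\]
A step towards $z$ multiplies $f$ by at least $B$, so there is no sign epistasis, and $1/p=O(LB^2)$. Up to an error of $O(L/B)$ in total variation, a dose follows the \emph{ideal rule}: move to a uniformly random neighbor of highest score among those closer to~$z$. Under this rule a genotype outside $X$ is lost, and a genotype in $X$ moves to a closer neighbor in $Y$ if it has one.

The drugs are listed below. We write unions by juxtaposition, and let $e$ range over $k$-subsets of $H$ and $h$ over all subsets of $H$.
\[
\begin{array}{l|l|l|l}
\text{drug} & X & Y & z\\ \hline
\text{Spread} & hb\ \ (|h|<k) & hb & Hbq\\
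\text{Mark}_j & eb,\ eb' & ebb'\ \ (e\in E_j);\quad ebc,\ eb'c\ \ (e\notin E_j) & Hbb'cq\\
\text{Release} & ebb',\ ebc,\ eb'c & eb,\ eb' & b'q\\
\text{Collect} & hb'\ \ (1\le|h|\le k) & hb' & b'q\\
\text{Finish} & b',\ \varnothing & \varnothing,\ b & bq
\end{array}
\]
Let $N=2k+2t+2$ and use the ideal rule. A plan of length $N$ that does not lose the whole population must begin with $k$ doses of Spread, at most $t$ pairs $\text{Mark}_j$, Release, then $k$ doses of Collect and two of Finish. Spreading produces the uniform distribution on the genotypes $eb$. A pair $\text{Mark}_j$, Release turns $eb$ into $eb'$ if $e\in E_j$, and fixes all other $eb$ and all $eb'$. The last $k+2$ of these doses send each $eb'$ to the wild type and lose each $eb$.

So the ideal value is $1$ if there is a cover, since sets may be repeated, and at most $1-1/d$ otherwise. Take $B$ to be a large constant multiple of $NLd$. Then $V_N(s)$ differs from the ideal value by less than $1/(4d)$, and all fitness values have polynomially many digits. An approximation of $V_N(s)$ to within $1/(4d)$ thus decides the set cover instance. This proves Theorem~\ref{thm:np}.\qed

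\end{document}
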